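\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\g}{\mathsf{g}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\TV}{\operatorname{TV}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title[Amortized sampling with discontinuous stochastic gradients]{Near-Optimal Amortized Sampling of Well-Conditioned Log-Concave Posteriors with Discontinuous Stochastic Gradients}
\author{Claude}
\date{Autonomous unpublished manuscript}

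\begin{document}

\begin{abstract}
We ask how many single-observation subgradients are needed per draw from the Gibbs posterior of $N$ convex losses on $\R^d$, when the subgradients may be discontinuous. We assume that a near-minimizer is given, that the empirical risk lies below a quadratic on a ball around it, and that the posterior satisfies a Poincar\'e inequality and a second moment bound. Let $\kappa$ be the resulting condition number. We construct a tamed kinetic sampler that returns $M$ draws, independent up to an error $\varepsilon$ against product test functions, from $\tO(N+\kappa^2d^{7/2}+M\kappa^2d)$ subgradient evaluations. The cost of an additional draw depends only polylogarithmically on $N$ and $1/\varepsilon$. Conversely, every algorithm needs $\widetilde\Omega(N+M\min\{N,\kappa d\})$ evaluations, provided that $\kappa$ exceeds a universal constant, $\varepsilon$ is polynomially small in $M\ge2$, and $\log(MNd)\le c\sqrt d$. The linear dependence on $d$ per draw is thus optimal, up to logarithms, for bounded $\kappa$ and $N\ge d$. We verify the assumptions for large i.i.d.\ samples with sub-exponential subgradients and a locally smooth, strongly convex population risk. For regular linear quantile regression, a sample size of $d^2$ times logarithmic factors suffices.
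\end{abstract}

\maketitle

\section{Introduction}

Given observations $x_1,\dots,x_N$ and a loss $U$ that is convex in its first argument, we consider the problem of sampling from
\begin{equation}\label{eq.target}
\pi_\beta(\dd\theta)\propto\exp(-\beta u(\theta))\,\dd\theta,\qquad u(\theta)=\frac1N\sum_{i=1}^NU(\theta,x_i),\qquad\theta\in\R^d .
\end{equation}
The choice $\beta=N$ gives the usual Gibbs posterior. Stochastic gradient Hamiltonian Monte Carlo (SGHMC) \cite{CFG} and related methods try to avoid a pass through the data by using a subgradient $H(\theta,x_i)$ of one loss at a time. Their natural measure of cost is the number of such evaluations per effectively independent draw.

In quantile regression, Conditional Value-at-Risk estimation and the newsvendor problem, $H$ is discontinuous in $\theta$. Regularity appears only after averaging over the data. Wang and Zhang \cite{WZ} treat this situation with two hypotheses: $H$ is monotone for every observation, and it is continuous in average. For a strongly convex population risk, and allowing superlinear growth, they show that a tamed SGHMC algorithm reaches Wasserstein-2 accuracy $\varepsilon$ in $\tO(\varepsilon^{-5})$ iterations.

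This leaves open whether such losses can be sampled at a cost that does not grow with the data. When each loss is smooth, control variates make this possible after preprocessing, a property known as super-efficiency \cite{BFFN,BFR,Cornish}. The usual argument fails at a discontinuity. Take $U(\theta,x)=|\theta-x|$ and $\beta=N$, and let $\hat\theta$ be the sample median. The difference $H(\theta,x_i)-H(\hat\theta,x_i)$ vanishes unless $x_i$ lies between $\theta$ and $\hat\theta$. For a typical $\theta$ under the posterior, about $\sqrt N$ uniformly chosen observations must be read before any curvature is seen.

\subsection{Contributions}

We show that monotonicity, together with a growth bound on the average loss, restores super-efficiency.

Suppose that a near-minimizer is given and that \eqref{eq.target} has condition number $\kappa$ in the sense of Assumptions~\ref{A.growth} and~\ref{A.spread}. Theorem~\ref{thm.upper} shows that, after a one-time cost of $\tO(N+\kappa^2d^{7/2})$, each draw takes $\tO(\kappa^2d)$ subgradient evaluations. The draws are approximately independent in the sense of Definition~\ref{def.indep}. Neither the losses nor their average need be differentiable or strongly convex, and the algorithm is given no bound on any individual loss.

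The proof rests on two facts about convex functions. First, logarithmically many random probes bound each centered subgradient on nearly all of the posterior mass, and these bounds add up to $\tO(\kappa d)$ in natural units. Second, if observations are drawn in proportion to these bounds, the stochastic gradient has second moment $\tO(\kappa^2d)$ in each fixed direction, although its squared norm may be of order $\kappa^2d^2$. We use a kinetic process whose cost is governed by the directional quantity.

Theorem~\ref{thm.lower} shows that, in a wide range of parameters, no algorithm can use fewer than $\widetilde\Omega(\min\{N,\kappa d\})$ evaluations per draw. The algorithm may use unlimited memory and computation, and may share work between draws.

Theorem~\ref{thm.iid} derives our assumptions from population conditions of the kind used in \cite{WZ}, a sub-exponential tail bound and a sufficiently large sample. In regular linear quantile regression, an additional posterior draw then costs $\tO(d^2)$ arithmetic operations. Up to logarithms, this is the cost of one draw from a Gaussian with a dense, already factorized covariance matrix.

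\subsection*{Notations}

We write $B_r$ for the closed ball of radius $r$ about the origin and $B(\theta,r)=\theta+B_r$. The standard Gaussian measure on $\R^d$ is $\g$, the standard normal tail function is $\bar\Phi$, and $t_\pm=\max\{\pm t,0\}$. Total variation distance is denoted by $\TV$. The Poincar\'e constant $C_P(\mu)$ is the least constant such that $\operatorname{Var}_\mu\psi\le C_P(\mu)\int|\nabla\psi|^2\dd\mu$ for all $\psi$. The letters $c,C$ denote positive universal constants whose values may change. The symbols $\tO$, $\widetilde\Omega$, $\widetilde\Theta$ hide polylogarithmic factors.

\section{Assumptions and Main Results}

\subsection{Setting}\label{sec.setting}

A \emph{query} specifies a pair $(i,\theta)$ and returns $H(\theta,x_i)$. We use the following notion of an accurate sample, which is similar to the approximate independence used in volume computation \cite{LV}.

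\begin{definition}\label{def.indep}
Random vectors $\theta_1,\dots,\theta_M$ form an $\varepsilon$-independent sample from $\pi$ if, for all measurable $\psi_1,\dots,\psi_M\colon\R^d\to[-1,1]$,
\[\Big|\E\prod_{k=1}^M\psi_k(\theta_k)-\prod_{k=1}^M\pi(\psi_k)\Big|\le\varepsilon .\]
\end{definition}

For such a sample and $|\psi|\le1$, the average $M^{-1}\sum_k\psi(\theta_k)$ has mean square error at most $\operatorname{Var}_\pi(\psi)/M+4\varepsilon$.

The algorithm receives a point $\hat\theta\in\R^d$, constants $0<m\le L$, an integer $M\ge1$ and $\varepsilon\in(0,1/2)$. Set
\[\kappa=L/m,\qquad\ell=C_0\log(2NMd\kappa/\varepsilon),\qquad\rho=10\ell\sqrt d,\qquad J=\lceil7\ell\rceil,\]
where $C_0$ is a sufficiently large universal constant. We work in normalized coordinates:
\[f_i(\theta)=\frac\beta N\,U\Big(\hat\theta+\frac{\theta}{\sqrt{\beta m}},x_i\Big),\qquad F=\sum_{i=1}^Nf_i,\qquad\pi\propto e^{-F}.\]
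Let $f_i'$ be the subgradient of $f_i$ obtained from $H$. Put $b=\sum_if_i'(0)$ and
\[D_i(\theta)=f_i'(\theta)-f_i'(0)\quad(1\le i\le N),\qquad D_0(\theta)=b+\rho\,\one_{\{|\theta|>\rho\}}\frac{\theta}{|\theta|}.\]
A finite set $\mathcal Z\subset\R^d$ of \emph{probes} and a scale $s\ge1$ determine the parameters
\begin{equation}\label{eq.weights}
\begin{gathered}
w_i=\frac2s\max_{z\in\mathcal Z}\la z,D_i(z)\ra\quad(1\le i\le N),\qquad w_0=(2\sqrt\kappa+\rho)^2,\\
W=\sum_{i=0}^Nw_i,\qquad\gamma=1+64\kappa s\log(2\sqrt d)+\frac Wd .
\end{gathered}
\end{equation}

Given also a cap $\bar\eta\ge1$, the \textbf{tamed kinetic sampler} is the following process $(\theta,\nu)$. The position $\theta$ moves in a straight line with velocity $\nu$. At rate $\gamma$, the velocity is redrawn from $\g$. At rate $W\bar\eta$, we draw $I\in\{0,\dots,N\}$ with $\PP(I=i)=w_i/W$, draw $\xi\sim\mathcal N(0,1)$, and compute
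\begin{equation}\label{eq.kick}
a=\frac{D_I(\theta)}{\max\{w_I,|D_I(\theta)|\}},\qquad\eta=\la a,\nu\ra+\sqrt{1-|a|^2}\,\xi .
\end{equation}
We then replace $\nu$ by $\nu-2\eta a$ with probability $\min\{\eta_+/\bar\eta,1\}$. Each such event uses at most two queries and $\mathcal O(d+\log N)$ other operations.

The algorithm has two stages. Below, $Z_1,\dots,Z_J$ are i.i.d.\ with law $\g$, and $C_1$ is a sufficiently large universal constant.

\begin{enumerate}[{Stage} A.]
\item Take $\mathcal Z=\{4\rho Z_j:1\le j\le J\}$, $s=4\rho$ and $\bar\eta=2\sqrt{d\ell}$. One \emph{run} starts from $\operatorname{Unif}(B_{1/\sqrt\kappa})\otimes\g$ and returns the position at time $C_1\gamma d\ell$. Make $J+1$ independent runs, with results $\vartheta_0,\dots,\vartheta_J$.
\item Take $\mathcal Z=\{Z_j,\pm6\ell\vartheta_j:1\le j\le J\}$, $s=1$ and $\bar\eta=\sqrt{2\ell}$. Start from $\vartheta_0$ with a fresh Gaussian velocity. Return the positions at times $kC_1\gamma\ell$ for $k=1,\dots,M$.
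\end{enumerate}
The outputs are mapped back to the original coordinates. If the query budget of Theorem~\ref{thm.upper} is exhausted, the algorithm stops and returns copies of $\hat\theta$.

\subsection{Assumptions}

The first assumption is the only one that concerns individual observations.

\begin{assumption}\label{A.convex}
Each $U(\cdot,x_i)\colon\R^d\to\R$ is convex, and $H(\cdot,x_i)$ is a Borel selection of its subdifferential. Moreover, $e^{-\beta u}$ is integrable.
\end{assumption}

The second replaces smoothness by an upper bound centered at a single point.

\begin{assumption}\label{A.growth}
For all $\theta$ with $|\theta-\hat\theta|\le800\,\ell^2d/\sqrt{\beta m}$,
\[u(\theta)-\inf u\le\beta^{-1}+L|\theta-\hat\theta|^2 .\]
\end{assumption}

The third replaces strong convexity.

\begin{assumption}\label{A.spread}
$C_P(\pi_\beta)\le1/(\beta m)$ and $\int|\theta-\hat\theta|^2\,\pi_\beta(\dd\theta)\le d/(\beta m)$.
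\end{assumption}

\begin{remark}\label{rem.sc}
If $u$ is $m$-strongly convex with minimizer $\hat\theta$, then Assumption~\ref{A.spread} follows from the Brascamp--Lieb inequality and integration by parts. The assumptions also admit piecewise linear $u$, for which the term $\beta^{-1}$ is needed; see Section~\ref{sec.app}. Since Assumption~\ref{A.growth} is local, $H$ may grow arbitrarily fast at infinity.
\end{remark}

\subsection{Main Results}

\begin{theorem}\label{thm.upper}
Let Assumptions~\ref{A.convex}--\ref{A.spread} hold.
\begin{enumerate}[(i)]
\item The algorithm returns an $\varepsilon$-independent sample of size $M$ from $\pi_\beta$ using at most
\[C\ell^{C}\big(N+\kappa^2d^{7/2}+M\kappa^2d\big)\]
queries.
\item If one makes $M$ runs of Stage A instead, their joint law is within total variation distance $\varepsilon$ of $\pi_\beta^{\otimes M}$. This uses at most $C\ell^C(N+M\kappa^2d^{7/2})$ queries.
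\end{enumerate}
\end{theorem}

For the converse, let $\mathcal C(N,d,\kappa)$ be the class of convex $f_1,\dots,f_N$, with subgradient selections, whose sum $F$ is $1$-strongly convex and satisfies $0\le F(\theta)\le\kappa|\theta|^2$ on $\R^d$. By Remark~\ref{rem.sc}, these instances satisfy Assumptions~\ref{A.convex}--\ref{A.spread} with $u=F$, $\beta=m=1$, $L=\kappa$ and $\hat\theta=0$.

\begin{theorem}\label{thm.lower}
There are universal constants $c,C>0$ with the following property. Let $\kappa\ge C$, $M\ge2$, $\varepsilon\le M^{-C}$ and $\log(MNd)\le c\sqrt d$. Suppose that a randomized algorithm makes at most $Q$ queries, each returning the value and a subgradient of one $f_i$. If it outputs an $\varepsilon$-independent sample of size $M$ from $\pi\propto e^{-F}$ for every instance in $\mathcal C(N,d,\kappa)$, then
\[Q\ge c\Big(N+M\min\Big\{N,\frac{\kappa d}{\log(MNd)}\Big\}\Big).\]
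\end{theorem}

\begin{remark}
Fix $\kappa$ and consider the range of Theorem~\ref{thm.lower}. If $N\ge d$ and $N+Md\ge d^{7/2}$, the minimax query complexity is $\widetilde\Theta(N+Md)$. We do not close the gap between $\kappa$ and $\kappa^2$, and we do not claim that the term $d^{7/2}$ is necessary. The cost of finding $\hat\theta$ is not counted. The linear cost per draw is proved for Definition~\ref{def.indep}; for joint total variation we prove only part (ii).
\end{remark}

\subsection{Related Works}

We group earlier results by what they require of a single loss.

For smooth losses, control variates give a cost per draw that stays bounded as $N$ grows, under suitable posterior concentration. This has been shown for the Zig-Zag process \cite{BFR}, stochastic gradient Langevin dynamics \cite{BFFN} and factorized Metropolis--Hastings \cite{Cornish}. These analyses use derivative bounds for each loss. Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} obtain one high-accuracy draw from $\tO(N+\kappa'\sqrt{Nd})$ queries, where $\kappa'$ is defined through the largest smoothness constant of a single loss. None of these bounds applies when $H$ jumps.

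For Lipschitz losses, high-accuracy samplers are given in \cite{GLL} and \cite[Theorem~3.4]{CCDR}. Their costs scale as the squared Lipschitz or noise constant times a variance scale of the target, which is of order at least $N$ for a regular posterior. The tamed schemes of \cite{LMS,WZ} allow both discontinuities and superlinear growth, at a cost polynomial in $1/\varepsilon$. The work \cite{WZ} also covers online data, whereas we need random access to a stored sample. Closest in aim to our work, Zhao and Tang \cite{ZT} use subgradient control variates to approximate Gibbs posteriors of nonsmooth losses with sublinear minibatches. We know of no earlier guarantee for general nonsmooth convex losses in which an additional draw costs a polynomial in $d$, $\kappa$, $\log N$ and $\log(1/\varepsilon)$.

Several ingredients come from elsewhere. The update \eqref{eq.kick} is a subsampled and tamed form of the velocity jump of Monmarch\'e, Rousset and Zitt \cite{MRZ}, which interpolates between the bouncy particle sampler \cite{BVD} and Hamiltonian dynamics. We analyze it by the method of Dolbeault, Mouhot and Schmeiser \cite{DMS}; see \cite{ADNR,LW} for $L^2$ rates of related processes. Setting aside observations far from the fitted hyperplane is a classical device in quantile regression \cite{PK}. Our weights are related to sensitivity sampling \cite{LS}, and Jambulapati, Lee, Liu and Sidford \cite{JLLS} use log-concave samples to weight the terms of a sum of norms. The hard instances in Theorem~\ref{thm.lower} resemble Nazarov's random polytopes \cite{Naz}.

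\section{Applications}\label{sec.app}

\subsection{Independent Observations}

An average of finitely many convex losses keeps all their kinks. For a large sample, however, the kinks are too small to matter at the scale of the posterior.

\begin{theorem}\label{thm.iid}
Let $x_1,\dots,x_N$ be i.i.d.\ copies of $X$. Let $U(\cdot,x)$ be finite and convex for every $x$, with a jointly measurable subgradient $H$. Suppose that $\bar u=\E U(\cdot,X)$ has a minimizer $\theta^*$ and is twice continuously differentiable on $B(\theta^*,1)$. Suppose also that there are $m_0,L_0,G>0$ such that, for all $\theta$ in this ball, all unit vectors $e$ and all $t\ge0$,
\[m_0I_d\preceq\nabla^2\bar u(\theta)\preceq L_0I_d,\qquad\PP\big(|\la e,H(\theta,X)\ra|>tG\big)\le2e^{-t}.\]
Put $\bar\ell=2+\log\big(NMdL_0/(m_0\varepsilon)+\beta(G+L_0)\big)$, and assume that
\begin{equation}\label{eq.range}
\frac{Cd^2\bar\ell^4}{m_0}\le\beta\le\frac{m_0N^2}{CG^2d^2\bar\ell^4},\qquad N\ge\frac{CG^2d\bar\ell}{m_0^2}.
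\end{equation}
Then, with probability at least $1-\varepsilon$ over the data, Assumptions~\ref{A.convex}--\ref{A.spread} hold with $m=cm_0$, $L=3L_0$ and $\hat\theta$ any minimizer of $u$.
\end{theorem}

The proof is given in Appendix~\ref{app.iid}. In the setting of \cite{WZ}, the upper Hessian bound follows from continuity in average and the lower one from data-dependent strong convexity. Our tail condition is stronger than their moment condition.

\subsection{Quantile Regression}

Let $X=(z,y)$ with $y=\la z,\theta^*\ra+\zeta$. For $\tau\in(0,1)$, let
\[U(\theta,X)=\tau(y-\la z,\theta\ra)_++(1-\tau)(y-\la z,\theta\ra)_- .\]
We call the model \emph{regular} if $\E zz^\top=I_d$, $\PP(|\la e,z\ra|>tG)\le2e^{-t}$ for all unit $e$, and $\zeta$ is independent of $z$ with $\tau$-quantile zero and a bounded, continuous, positive density $p$. Then
\[\nabla^2\bar u(\theta)=\E\big[p(\la z,\theta-\theta^*\ra)zz^\top\big].\]
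The tail bound gives $R=R(G)$ such that $\E[\la z,e\ra^2\one_{\{|\la z,v\ra|\le R\}}]\ge1/2$ for all unit $e$ and $|v|\le1$. We may therefore take $m_0=\frac12\min_{[-R,R]}p$ and $L_0=\sup p$.

For fixed $G$ and $p$, and $\beta=N$, condition \eqref{eq.range} holds once $N$ exceeds a constant multiple of $d^2\bar\ell^4$. A query takes $\mathcal O(d)$ operations, so each additional draw in Theorem~\ref{thm.upper}(i) takes $\tO(d^2)$ operations.

\subsection{Newsvendor Problem}

The newsvendor loss of \cite[Section~3.3]{WZ} is the sum of a positive definite quadratic, a quartic penalty, and piecewise linear holding and shortage costs. Demand is Gaussian. The loss is convex, its subgradient is bounded on balls uniformly in the demand, and the population risk is twice continuously differentiable and strongly convex. Theorems~\ref{thm.upper} and~\ref{thm.iid} thus apply to its Gibbs posterior with $\beta=N$ for all sufficiently large $N$. Here $H$ is both discontinuous and of cubic growth.

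\section{Proof of the Main Results}\label{sec.proof}

\subsection{Proof Overview}

We first replace $\pi$ by a nearby measure $\pi^\circ$ with a Lipschitz potential and very light tails. We then show that the probes control all the $D_i$ on a set $\K$ of nearly full measure. Finally, we compare the sampler with an auxiliary process that preserves $\pi^\circ\otimes\g$ and relaxes in time $\mathcal O(\gamma)$. The lemmas and propositions of this section are proved in Appendix~\ref{app.main}.

Assumptions~\ref{A.convex}--\ref{A.spread} are in force until the end of the proof of Theorem~\ref{thm.upper}, and the constants $c,C$ there do not depend on $C_0$. In normalized coordinates, the assumptions give
\begin{equation}\label{eq.norm}
F(\theta)-\inf F\le1+\kappa|\theta|^2\ \text{ on }B_{8\rho^2},\qquad C_P(\pi)\le1,\qquad\int|\theta|^2\dd\pi\le d .
\end{equation}
We use three published facts about log-concave probability densities $\mu,\mu'$.
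\begin{enumerate}[(F1)]
\item If $K$ is symmetric and convex with $\mu(K)\ge2/3$, then $\mu((tK)^c)\le2^{-t/2}$ for $t\ge1$ \cite{Borell}.
\item $C_P(\mu)^{1/2}\le C\sup_\psi\int|\psi-\operatorname{med}_\mu\psi|\,\dd\mu$, where $\psi$ ranges over $1$-Lipschitz functions \cite{Milman}.
\item If $\TV(\mu,\mu')\le1/2$, then $C_P(\mu')\le C\,C_P(\mu)$ \cite{Milman}.
\end{enumerate}

\subsection{Regularization of the Target}

Let $\Lambda=10\kappa\rho$ and define
\[F^\circ(\theta)=\inf_{z\in B_{2\rho}}\big\{F(z)+\rho(|z|-\rho)_++\Lambda|\theta-z|\big\},\qquad\pi^\circ\propto e^{-F^\circ},\qquad\Pi=\pi^\circ\otimes\g .\]
The algorithm never evaluates $F^\circ$.

\begin{lemma}\label{lem.reg}
The function $F^\circ$ is convex and $\Lambda$-Lipschitz, and $\nabla F^\circ=\sum_{i=0}^ND_i$ almost everywhere on $B_{2\rho}$. Moreover,
\[\pi^\circ(B_{2\rho}^c)\le e^{-2d\ell},\qquad\operatorname{Unif}(B_{1/\sqrt\kappa})\le e^{d\ell}\pi^\circ,\qquad\TV(\pi,\pi^\circ)\le Ce^{-\ell},\qquad C_P(\pi^\circ)\le C .\]
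\end{lemma}

\subsection{Preliminary Estimates}

For $1\le i\le N$, let
\[g_i(\theta)=f_i(\theta)-f_i(0)-\la f_i'(0),\theta\ra .\]
This function is convex and nonnegative, it vanishes at $0$, and $D_i(\theta)$ is a subgradient of it at $\theta$.

\begin{lemma}\label{lem.basic}
For all $\theta,v\in\R^d$ and $1\le i\le N$,
\begin{equation}\label{eq.convex}
g_i(\theta)\le\la\theta,D_i(\theta)\ra\le g_i(2\theta),\qquad\la v,D_i(\theta)\ra\le g_i(v)+g_i(2\theta).
\end{equation}
Furthermore, $|b|\le2\sqrt\kappa$, and
\begin{equation}\label{eq.sum}
\sum_{i=1}^Ng_i(\theta)\le2+2\kappa|\theta|^2\qquad\text{for }|\theta|\le8\rho^2 .
\end{equation}
\end{lemma}

The number of probes in the next lemma depends on the dimension only through $\ell$.

\begin{lemma}\label{lem.probe}
Let $g\colon\R^d\to[0,\infty)$ be convex with $g(0)=0$.
\begin{enumerate}[(i)]
\item For $s>0$, we have $\max_{B_s}g\le\max_{j\le J}g(sZ_j)$ with probability at least $1-e^{-\ell}$.
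\item Let $\vartheta_1,\dots,\vartheta_J$ be i.i.d.\ with law $\pi^\circ$, and put $\bar g=\max_{j,\pm}g(\pm6\ell\vartheta_j)$. Then $\pi^\circ\{\theta:g(2\theta)>\bar g\}\le e^{-\ell}$ with probability at least $1-e^{-\ell}$.
\end{enumerate}
\end{lemma}

Call the parameters \eqref{eq.weights} \emph{valid} if $1\le s\le4\rho$ and $g_i\le sw_i/2$ on $B_s$ for all $1\le i\le N$. Define
\[\K=\{\theta\in B_{2\rho}:\ g_i(2\theta)\le sw_i/2\ \text{ for all }1\le i\le N\}.\]
The following estimate takes the place of a bound on the Hessians of the individual losses.

\begin{lemma}\label{lem.curv}
For valid parameters and $\theta\in\K$, we have $|D_i(\theta)|\le w_i$ for $0\le i\le N$, and
\[\sum_{i:\,w_i>0}\frac{D_i(\theta)D_i(\theta)^\top}{w_i}\preceq\gamma I_d .\]
\end{lemma}

\subsection{Auxiliary Process}

Fix valid parameters. We attach to each $\theta$ a finite family of pairs $(\omega_i,a_i)$. For $\theta\in\K$, these are the pairs $(w_i,D_i(\theta)/w_i)$ with $w_i>0$. For $\theta\notin\K$, there is the single pair $(\Lambda^2,\nabla F^\circ(\theta)/\Lambda^2)$, with the gradient set to zero where it does not exist. By Lemmas~\ref{lem.reg} and~\ref{lem.curv}, for almost every $\theta$,
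\begin{equation}\label{eq.family}
|a_i|\le1,\qquad\sum_i\omega_ia_i=\nabla F^\circ(\theta),\qquad\sum_i\omega_ia_ia_i^\top\preceq\gamma I_d .
\end{equation}
Let $\eta_i=\la a_i,\nu\ra+\sqrt{1-|a_i|^2}\,\xi$ with $\xi\sim\mathcal N(0,1)$, and define
\[\J_\pm\varphi(\theta,\nu)=\sum_i\omega_i\,\E_\xi\big[(\eta_i)_\pm\big(\varphi(\theta,\nu-2\eta_ia_i)-\varphi(\theta,\nu)\big)\big].\]
Write $\bar\varphi(\theta)=\int\varphi(\theta,\nu)\,\g(\dd\nu)$. The auxiliary process has generator
\[\varphi\mapsto\la\nu,\nabla_\theta\varphi\ra+\J_+\varphi+\gamma(\bar\varphi-\varphi),\]
and we denote its semigroup by $P_t$.

\begin{proposition}\label{prop.gap}
The auxiliary process is nonexplosive from $\Pi$-almost every state, and it preserves $\Pi$. For bounded $\varphi$ with $\Pi(\varphi)=0$,
\[\|P_t\varphi\|_{L^2(\Pi)}\le2e^{-ct/\gamma}\|\varphi\|_{L^2(\Pi)} .\]
\end{proposition}

\begin{proposition}\label{prop.couple}
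Start the sampler and the auxiliary process from the same law $\mu\le R\,\Pi$. Their laws on the time interval $[0,T]$ differ in total variation by at most
\[RT\big[(W\bar\eta+\Lambda^2)\,\pi^\circ(\K^c)+We^{-\bar\eta^2/2}\big].\]
\end{proposition}

\subsection{Proof of the Main Theorems}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm.upper}}]
Call a quantity \emph{negligible} if it is at most $(CNMd\kappa\ell)^Ce^{-\ell}$. The sum of the negligible errors below is at most $\varepsilon$ when $C_0$ is large enough. By Lemma~\ref{lem.basic}, if all probes lie in $B_{4\rho^2}$, then
\begin{equation}\label{eq.W}
\frac{sw_i}2\ge\max_{z\in\mathcal Z}g_i(z)\quad(1\le i\le N),\qquad W\le w_0+\frac2s\sum_{z\in\mathcal Z}\big(2+8\kappa|z|^2\big).
\end{equation}
Computing $b$ and the weights of both stages takes $\mathcal O(NJ)$ queries. Outside an event of negligible probability, $|Z_j|\le\rho$ for all $j$.

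\emph{Stage A.} By Lemma~\ref{lem.probe}(i), \eqref{eq.W} and a union bound over $i$, the parameters are valid except with negligible probability. We condition on probes for which this holds. Since $s=4\rho$, validity implies $\K=B_{2\rho}$. By \eqref{eq.W},
\[W\le C\kappa\ell\rho^3=\tO(\kappa d^{3/2}),\qquad\gamma=\tO(\kappa\sqrt d).\]
By Lemma~\ref{lem.reg}, the initial law is at most $e^{d\ell}\Pi$. By Proposition~\ref{prop.gap}, the law of the auxiliary process at time $T=C_1\gamma d\ell$ is within $2e^{d\ell-cC_1d\ell}$ of $\Pi$ in total variation. This is negligible if $C_1\ge2/c$. Both $\pi^\circ(\K^c)$ and $e^{-\bar\eta^2/2}$ are at most $e^{-2d\ell}$, so the error in Proposition~\ref{prop.couple} is negligible as well.

Each run therefore returns a draw from $\pi^\circ$ up to a negligible error. Its number of events \eqref{eq.kick} is Poisson with mean $W\bar\eta T=\tO(\kappa^2d^{7/2})$. The runs are independent given the probes. A Poisson variable exceeds twice its mean plus $C\ell$ with probability at most $e^{-\ell}$, so the budget is exhausted only with negligible probability. Since $M\TV(\pi,\pi^\circ)$ is negligible, part (ii) follows.

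\emph{Stage B.} Up to a negligible error, we may take $\vartheta_0,\dots,\vartheta_J$ to be i.i.d.\ with law $\pi^\circ$ and independent of the $Z_j$. Except with negligible probability, $\vartheta_1,\dots,\vartheta_J\in B_{2\rho}$, and all probes then lie in $B_{12\ell\rho}\subset B_{4\rho^2}$. By Lemma~\ref{lem.probe} and \eqref{eq.W}, again except with negligible probability, the parameters are valid and
\[\pi^\circ(\K^c)\le(N+1)e^{-\ell},\qquad W\le C\kappa\ell^3\rho^2=\tO(\kappa d),\qquad\gamma=\tO(\kappa).\]
Condition on such probes. The point $\vartheta_0$ was not used as a probe, so the initial law is $\Pi$. Let $T=C_1\gamma\ell$. By Proposition~\ref{prop.couple} with $R=1$, we may replace the sampler on $[0,MT]$ by the stationary auxiliary process, at a negligible error.

Let $\theta_k$ be the position of this process at time $kT$, and let $|\psi_k|\le1$. The Markov property and Proposition~\ref{prop.gap} give
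\[\Big|\E\Big[\big(\psi_k(\theta_k)-\pi^\circ(\psi_k)\big)\prod_{j<k}\psi_j(\theta_j)\Big]\Big|\le\big\|P_T(\psi_k-\pi^\circ(\psi_k))\big\|_{L^2(\Pi)}\le2e^{-\ell}.\]
Telescoping over $k$, and then replacing $\pi^\circ$ by $\pi$, gives the property in Definition~\ref{def.indep}. The number of events \eqref{eq.kick} is Poisson with mean $MW\bar\eta T=\tO(M\kappa^2d)$. This proves (i).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm.lower}}]
The hypotheses force $d$ to be large when $c$ is small.

\emph{The term $N$.} Compare the instance $f_i=|\theta|^2/(2N)$ with the one obtained by adding $|\theta|^2/2$ to a uniformly chosen component. If $Q\le N/4$, the two executions can be coupled to agree with probability at least $3/4$. The targets $\mathcal N(0,I_d)$ and $\mathcal N(0,I_d/2)$ are at total variation distance at least $0.9$, and the first output must be within $\varepsilon$ of its target. Hence $Q>N/4$.

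\emph{The hard instances.} We choose the constants $A$ and $C_2$ large, then $c_2$ small, and last the constants of the theorem. Put
\[t=C_2\sqrt{\log(MNd)},\qquad n=\min\Big\{N,\Big\lfloor\frac{c_2\kappa d}{\log(MNd)}\Big\rfloor\Big\}.\]
Then $n\ge1$, and $t^4/d$ can be made as small as we wish. Define $\lambda$ by $n\lambda\bar\Phi(t-3/t)=1/4$. The Gaussian hazard rate at $r>0$ lies between $r$ and $r+1/r$, so
\[n\lambda\bar\Phi(t)\ge c_0:=e^{-4}/4,\qquad1+\lambda\le e^{t^2}.\]
Let $\Xi_1,\dots,\Xi_n$ be independent Poisson processes on $\R^d$ with intensity $\lambda\g$, and let $\Xi$ be their union. For $j\le n$, set
\[h_j(\theta)=\frac1{\sqrt d}\max\Big\{0.9\,t|\theta|,\ \max_{x\in\Xi_j}\la x,\theta\ra\Big\},\qquad p_j(\theta)=At\Big(h_j(\theta)-t+\frac2t\Big)_+ .\]
Set $p_j=0$ for $j>n$, and let $f_j=|\theta|^2/(2N)+p_j$. These functions are convex, and their sum $F$ is nonnegative and $1$-strongly convex.

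\emph{Step 1: the growth bound.} The inequality $(h-r)_+\le h^2/(4r)$ gives $p_j\le Ah_j^2/2$. Select at most one point from each $\Xi_j$ and use these points as the rows of a matrix. A standard Gaussian matrix with at most $n$ rows has norm above $\sqrt d+\sqrt n+2t\sqrt n$ with probability at most $e^{-2nt^2}$. The expected number of selections with a larger norm is thus at most $(1+\lambda)^ne^{-2nt^2}\le e^{-t^2}$. If there is no such selection, then for every $\theta$,
\[F(\theta)\le\big(\tfrac12+CA(1+nt^2/d)\big)|\theta|^2\le\kappa|\theta|^2 .\]

\emph{Step 2: a set that the target avoids.} Write $e(\theta)=\theta/|\theta|$ and $e(0)=0$. Define
\[S=\big\{\theta:\big||\theta|/\sqrt d-1\big|\le t^{-2}\big\},\qquad V=\big\{\theta:\la x,e(\theta)\ra>t\text{ for some }x\in\Xi\big\}.\]
Chebyshev's inequality gives $\g(S^c)\le2t^4/d\le1/4$. On $S\cap V$, some $h_j$ is at least $t-1/t$, so $\sum_jp_j\ge A$. On the other hand, $\sum_jp_j(\theta)=0$ if $\theta\in S$ and $\la x,e(\theta)\ra\le t-3/t$ for all $x\in\Xi$.

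Let $q(x)=\g\{\theta:\la x,e(\theta)\ra>t-3/t\}$. Then $\sum_{x\in\Xi}q(x)$ has mean $1/4$. Chebyshev's inequality gives $q(x)\le4|x|^2/(dt^2)$, and rotation invariance gives
\[\int|x|^2q(x)\,\g(\dd x)=\int_{\{x_1>t-3/t\}}|x|^2\,\g(\dd x)\le2d\,\bar\Phi(t-3/t).\]
The variance of the sum is therefore $n\lambda\int q^2\dd\g\le2/t^2$. With probability at least $1-32/t^2$, the sum is at most $1/2$. In that case $\sum_jp_j$ vanishes on a set of Gaussian measure at least $1/4$, and so
\begin{equation}\label{eq.good}
\pi\le4\g,\qquad\pi(V)\le4e^{-A}+8t^4/d .
\end{equation}
Call the instance \emph{good} if it belongs to $\mathcal C(N,d,\kappa)$ and satisfies \eqref{eq.good}. Let $\theta_1,\dots,\theta_M$ be the outputs; on other instances we also stop the algorithm after $Q$ queries. Averaging over the instance gives
\begin{equation}\label{eq.few}
\frac1M\sum_{k=1}^M\PP(\theta_k\in V)\le e^{-t^2}+\frac{32}{t^2}+4e^{-A}+\frac{8t^4}d+\varepsilon .
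\end{equation}

\emph{Step 3: the outputs are nearly orthogonal.} Fix a good instance, indices $k\ne l$, and $r=\lceil\log_2(256M^2)\rceil$. The kernel $\la e(\theta),e(\theta')\ra^{2r}$ is an inner product of tensors of norm at most one. By Grothendieck's inequality and Definition~\ref{def.indep}, its mean at $(\theta_k,\theta_l)$ is within $2\varepsilon$ of its mean under $\pi\otimes\pi$. By \eqref{eq.good}, the latter mean is at most $16(2r/d)^r$. Hence
\[\PP\big(\la e(\theta_k),e(\theta_l)\ra>1/8\big)\le16(128r/d)^r+2\cdot64^r\varepsilon\le\frac1{8M^2}.\]
Also $\PP(\theta_k=0)\le\varepsilon$. Let $O$ be the event that all outputs are nonzero and that their directions have pairwise inner products at most $1/8$. Averaging over the instance, we obtain $\PP(O)\ge1/2$.

\emph{Step 4: few queries cannot avoid $V$.} Suppose that $Q\le Mn/32$. We strengthen the oracle so that a query $(j,z)$ with $j\le n$ reveals every point of $\Xi_j$ in the half-space $\{x:\la x,e(z)\ra\ge0.9t\}$. Because $h_j$ includes the term $0.9t|\theta|$, these points determine $f_j(z)$ and, with a fixed rule for ties, a subgradient. Queries at $0$ carry no information. Condition on the transcript and on the randomness of the algorithm. By induction over the queries, the $\Xi_j$ remain independent Poisson processes outside their revealed half-spaces.

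If $e,e'$ are unit vectors with $\la e,e'\ra\le1/2$ and $x\sim\g$, then
\begin{equation}\label{eq.overlap}
\PP\big(\la x,e'\ra\ge0.9t\ \big|\ \la x,e\ra>t\big)\le\frac{\bar\Phi(1.2t)}{\bar\Phi(t)}+\bar\Phi(0.3t)\le2e^{-t^2/25}\le\frac1{2Mn}.
\end{equation}
Say that a query $(j,z)$ \emph{checks} component $j$ for output $k$ if $\la e(z),e(\theta_k)\ra>1/2$. Suppose that $O$ holds and that one query checks $a$ outputs. The sum of their directions has squared norm at least $a^2/4$ and at most $a+a^2/8$, so $a\le8$. There are thus at most $Mn/4$ checks in total. It follows that at least $M/2$ outputs have at least $n/2$ unchecked components among the first $n$.

Take such an output $\theta_k$ and an unchecked component $j$. By \eqref{eq.overlap} and a union bound, at least half of the Gaussian measure of $\{x:\la x,e(\theta_k)\ra>t\}$ is unrevealed for $\Xi_j$. The total unrevealed intensity in this half-space is at least $n\lambda\bar\Phi(t)/4\ge c_0/4$. So $\theta_k\in V$ with conditional probability at least $1-e^{-c_0/4}$.

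The event $O$ is determined by the conditioning. The left side of \eqref{eq.few} is therefore at least $(1-e^{-c_0/4})/4$. Our choice of constants makes the right side smaller than this, which is a contradiction. Hence $Q>Mn/32$. Together with $Q>N/4$, this proves the theorem.
\end{proof}

\appendix

\section{Proof of the Result in Section~\ref{sec.app}}\label{app.iid}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm.iid}}]
We use the original coordinates. Write $\mathsf F=\beta u$ and $\Delta(\theta,v)=\mathsf F(\theta+v)+\mathsf F(\theta-v)-2\mathsf F(\theta)$.

\emph{Step 1: second differences.} We show that, with probability at least $1-\varepsilon/2$,
\begin{equation}\label{eq.second}
\tfrac14\beta m_0|v|^2-1\le\Delta(\theta,v)\le3\beta L_0|v|^2+1\qquad\text{whenever }\theta\pm v\in B(\theta^*,1/2).
\end{equation}
Fix such a pair with $v\ne0$, and let $\delta$ be the same second difference of $U(\cdot,X)$. Then $m_0|v|^2\le\E\delta\le L_0|v|^2$. Convexity gives
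\[0\le\delta\le\la v,H(\theta+v,X)-H(\theta-v,X)\ra .\]
Thus $Y=\delta/(2G\bar\ell|v|)$ satisfies $\PP(Y>t)\le4e^{-\bar\ell t}$, and $\E[e^Y\one_{\{Y>1\}}]\le C/N$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Therefore
\[N\log\E e^Y\le2N\E Y+C,\qquad N\log\E e^{-Y}\le-\tfrac12N\E Y+C .\]
By Chernoff's bound, for any $C_3\ge1$ and with probability at least $1-Ce^{-C_3d\bar\ell}$,
\[\tfrac12\beta m_0|v|^2-\mathcal R\le\Delta(\theta,v)\le2\beta L_0|v|^2+\mathcal R,\qquad\mathcal R=\frac{2C_3\beta Gd\bar\ell^2|v|}N .\]
Young's inequality and the upper bound on $\beta$ in \eqref{eq.range} give $\mathcal R\le\frac14\beta m_0|v|^2+\frac12$.

To make this uniform, take a $1/10$-net of the unit sphere about $\theta^*$ with at most $21^d$ points. With probability at least $1-\varepsilon/4$, every net point $z$ satisfies
\[\mathsf F(z)-\mathsf F(\theta^*)\le\frac\beta N\sum_i\la z-\theta^*,H(z,x_i)\ra\le C\beta Gd\bar\ell .\]
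The convex hull of the net contains $B(\theta^*,0.9)$. By convexity, $\mathsf F$ is then $C\beta Gd\bar\ell$-Lipschitz on $B(\theta^*,1/2)$. It now suffices to control $\Delta$ on a net of admissible pairs $(\theta,v)$ with mesh $e^{-C\bar\ell}$ and at most $e^{Cd\bar\ell}$ elements. A union bound with $C_3$ large proves \eqref{eq.second}.

\emph{Step 2: the minimizer.} The vector $b^*=(\beta/N)\sum_iH(\theta^*,x_i)$ has mean zero. Bernstein's inequality, a net of the sphere and \eqref{eq.range} show that, with probability at least $1-\varepsilon/2$,
\[|b^*|\le C\beta G\Big(\sqrt{d\bar\ell/N}+d\bar\ell/N\Big)\le\beta m_0/128 .\]
We use the identity
\begin{equation}\label{eq.identity}
\mathsf F(\theta+2v)-\mathsf F(\theta)=\Delta(\theta+v,v)+2\big(\mathsf F(\theta+v)-\mathsf F(\theta)\big).
\end{equation}
For $\theta=\theta^*$ and $|v|=1/8$, the right side is at least $\beta m_0/256-1-|b^*|/4>0$. By convexity, $e^{-\mathsf F}$ is integrable, $\mathsf F$ attains its minimum, and every minimizer $\hat\theta$ lies in $B(\theta^*,1/4)$. For $|v|\le1/4$,
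\[\mathsf F(\hat\theta+v)-\mathsf F(\hat\theta)\le\Delta(\hat\theta,v)\le1+3\beta L_0|v|^2 .\]
The lower bound on $\beta$ makes the radius in Assumption~\ref{A.growth} at most $1/4$, so that assumption holds.

\emph{Step 3: the second moment.} Let $\mathsf E=\mathsf F-\mathsf F(\hat\theta)$. By \eqref{eq.second} and \eqref{eq.identity}, $\mathsf E(\hat\theta+v)\ge\beta m_0|v|^2/16-1$ for $|v|\le1/4$. Hence $\mathsf E\ge d$ at distance $r_0=\sqrt{32d/(\beta m_0)}$ from $\hat\theta$. By convexity, $|\theta-\hat\theta|\le r_0(1+\mathsf E(\theta)/d)$ for all $\theta$.

Since $\mathsf E(\hat\theta+2v)\ge2\mathsf E(\hat\theta+v)$, a change of variables gives $\int e^{\mathsf E/2}\dd\pi_\beta\le2^d$. Thus $\int\mathsf E^2\dd\pi_\beta\le Cd^2$ and $\int|\theta-\hat\theta|^2\dd\pi_\beta\le Cd/(\beta m_0)$. In particular, $\pi_\beta(B(\hat\theta,1/4))\ge1/2$.

\emph{Step 4: the Poincar\'e inequality.} Let $\mu$ be $\pi_\beta$ conditioned on $B(\hat\theta,1/4)$. If two subsets $A_1,A_2$ of this ball are at distance $t$, then \eqref{eq.second} and the Pr\'ekopa--Leindler inequality give
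\[\mu(A_1)\mu(A_2)\le\exp(1-\beta m_0t^2/16).\]
A $1$-Lipschitz function therefore has mean absolute deviation at most $C/\sqrt{\beta m_0}$ from its median under $\mu$. By (F2) and (F3), $C_P(\pi_\beta)\le C/(\beta m_0)$. Assumption~\ref{A.spread} follows with $m=cm_0$.
\end{proof}

\section{Proofs of Results in Section~\ref{sec.proof}}\label{app.main}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.reg}}]
Add a constant so that $\inf F=0$. By \eqref{eq.norm}, $0\le F\le1+16\kappa\rho^2$ on $B_{4\rho}$, so $F$ is $9\kappa\rho$-Lipschitz on $B_{2\rho}$. The infimal convolution $F^\circ$ is therefore convex and $\Lambda$-Lipschitz, and it equals $F+\rho(|\cdot|-\rho)_+$ on $B_{2\rho}$. This gives the formula for its gradient. Also $F^\circ\ge\rho(|\cdot|-\rho)_+$ on $\R^d$.

Let $Z^\circ=\int e^{-F^\circ}$ and $v_d=\operatorname{vol}(B_1)$. Since $F^\circ\le2$ on $B_{1/\sqrt\kappa}$, we have $Z^\circ\ge e^{-2}\kappa^{-d/2}v_d$. For $|\theta|\ge2\rho$ we have $|\theta|-\rho\ge\rho/2+|\theta|/4$. Hence
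\[\pi^\circ(B_{2\rho}^c)\le\frac{e^{-\rho^2/2}}{Z^\circ}\int e^{-\rho|\theta|/4}\dd\theta\le e^{2-\rho^2/2}\Big(\frac{4d\sqrt\kappa}\rho\Big)^d\le e^{-2d\ell}.\]
It follows that $Z^\circ\le2v_d(2\rho)^d$. The density of $\operatorname{Unif}(B_{1/\sqrt\kappa})$ with respect to $\pi^\circ$ is then at most $2e^2(2\rho\sqrt\kappa)^d\le e^{d\ell}$.

Markov's inequality gives $\pi(B_{\sqrt{3d}})\ge2/3$, so $\pi(B_\rho^c)\le e^{-\ell}$ by (F1). The functions $e^{-F}$ and $e^{-F^\circ}$ agree on $B_\rho$, and $e^{-F^\circ}\le e^{-F}$ on $B_{2\rho}$. Thus $\pi^\circ(B_\rho^c)\le Ce^{-\ell}$ and $\TV(\pi,\pi^\circ)\le Ce^{-\ell}$. The last claim follows from (F3).
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.basic}}]
The subgradient inequality reads $g_i(v)\ge g_i(\theta)+\la D_i(\theta),v-\theta\ra$. Taking $v=0$ and $v=2\theta$ gives the first part of \eqref{eq.convex}. A general $v$ then gives the second part.

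By \eqref{eq.norm}, $\la b,\theta\ra\le F(\theta)-F(0)\le1+\kappa|\theta|^2$ on $B_{8\rho^2}$. Taking $|\theta|=\kappa^{-1/2}$ yields $|b|\le2\sqrt\kappa$. On the same ball,
\[\sum_ig_i(\theta)=F(\theta)-F(0)-\la b,\theta\ra\le1+\kappa|\theta|^2+2\sqrt\kappa|\theta|\le2+2\kappa|\theta|^2 .\qedhere\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.probe}}]
(i) Let $v$ maximize $g$ on $B_s$. We may assume that $g(v)>0$, so a subgradient $p$ at $v$ is nonzero. Then
\[g(sZ_j)\ge g(v)+s\la p,Z_j\ra-s|p| .\]
The right side is at least $g(v)$ with probability $\bar\Phi(1)>0.15$. All $J$ probes fail with probability at most $0.85^J\le e^{-\ell}$.

(ii) Let $h(\theta)=\max_\pm g(\pm6\ell\theta)$, and let $\tau$ be the least number with $\pi^\circ(h\le\tau)\ge2/3$. Then $\pi^\circ(h<\tau)\le2/3$, so $\PP(\bar g<\tau)\le(2/3)^J\le e^{-\ell}$. The set $K=\{h\le\tau\}$ is symmetric and convex. By (F1), $\pi^\circ(3\ell K)\ge1-e^{-\ell}$. Every $\theta\in3\ell K$ satisfies $g(2\theta)\le\tau$.
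\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem.curv}}]
We have $|D_0|\le\sqrt{w_0}\le w_0$, so the term $i=0$ contributes at most $I_d$. For $i\ge1$, maximizing the last inequality of \eqref{eq.convex} over $|v|=s$ gives $|D_i(\theta)|\le w_i$.

Fix a unit vector $e$ and put $\alpha_i=|\la e,D_i(\theta)\ra|\le w_i$. The indices with $\alpha_i\le w_i/\sqrt d$ contribute at most $W/d$ to $\sum_i\alpha_i^2/w_i$. For each remaining index $i\ge1$, put $r_i=sw_i/\alpha_i\in[s,s\sqrt d]$. Applying \eqref{eq.convex} with $v=\pm re$, and using $g_i\ge0$, we get
\[g_i(re)+g_i(-re)\ge(r\alpha_i-sw_i)_+=\alpha_i(r-r_i)_+\qquad\text{for all }r>0 .\]
Consequently,
\[\int_s^{2s\sqrt d}\frac{g_i(re)+g_i(-re)}{r^3}\,\dd r\ge\alpha_i\int_{r_i}^{2r_i}\frac{r-r_i}{r^3}\,\dd r=\frac{\alpha_i}{8r_i}=\frac{\alpha_i^2}{8sw_i}.\]
On the range of integration, $1\le r\le8\rho^2$. By \eqref{eq.sum}, the numerators on the left sum over $i$ to at most $8\kappa r^2$. The remaining indices therefore contribute at most $64\kappa s\log(2\sqrt d)$. The three contributions add up to at most $\gamma$.
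\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop.gap}}]
We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\Pi)$.

\emph{Step 1: invariance and dissipation.} Let $\varphi_0$ be bounded and $\varphi=\varphi_t=P_t\varphi_0$, where for now the process is killed at explosion. The total jump rate is bounded by a multiple of $1+|\nu|$. Conditioning on the first jump shows that $\varphi$ is absolutely continuous along each free trajectory, and that
\begin{equation}\label{eq.backward}
(\partial_t-\la\nu,\nabla_\theta\ra)\varphi=\J_+\varphi+\gamma(\bar\varphi-\varphi)
\end{equation}
along these trajectories. In particular, $t\mapsto\varphi_t$ is continuous in $L^2(\Pi)$.

Consider the reflection of $(\nu,\xi)\in\R^{d+1}$ with unit normal $(a_i,\sqrt{1-|a_i|^2})$. It preserves the standard Gaussian measure, sends $\nu$ to $\nu-2\eta_ia_i$, and sends $\eta_i$ to $-\eta_i$. By \eqref{eq.family}, $\sum_i\omega_i\E_\xi\eta_i=\la\nu,\nabla F^\circ\ra$. Hence, for almost every $\theta$,
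\begin{equation}\label{eq.adjoint}
\int h\,\J_+\varphi\,\dd\g=\int\varphi\,\big(\J_-h-\la\nu,\nabla F^\circ\ra h\big)\,\dd\g .
\end{equation}
Testing \eqref{eq.backward} against $h\,\dd\Pi$ gives
\begin{equation}\label{eq.weak}
\frac{\dd}{\dd t}(\varphi,h)=\big(\varphi,\,-\la\nu,\nabla_\theta h\ra+\J_-h+\gamma(\bar h-h)\big).
\end{equation}
This holds for $h=\psi(\theta)$ and $h=\la\nu,V(\theta)\ra$ when $\psi,V$ are smooth and compactly supported. By density, it holds for all $\psi,V$ in $H^1(\pi^\circ)$. Taking $h=1$ gives nonexplosion, with $\varphi_0=1$, and then invariance.

We apply the chain rule along trajectories and use $2\varphi\J_+\varphi\le\J_+(\varphi^2)$. Together with \eqref{eq.adjoint} for $\varphi^2$ and $h=1$, this gives
\begin{equation}\label{eq.dissipation}
\frac{\dd}{\dd t}\|\varphi\|^2\le-2\gamma\|\varphi^\perp\|^2,\qquad\varphi^\perp=\varphi-\bar\varphi .
\end{equation}

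\emph{Step 2: the moment equations.} Let $j=\int\nu\varphi\,\g(\dd\nu)$, so that $\|j\|\le\|\varphi^\perp\|$. For a vector field $V$,
\[\J_-\la\nu,V\ra=\la\nabla F^\circ,V\ra+r_V,\qquad r_V=\sum_i\omega_i\la a_i,V\ra\big(2\E_\xi[(\eta_i)_-^2]-1\big).\]
When $\nu\sim\g$, each $\eta_i$ is standard normal, so $\bar r_V=0$. Moreover,
\[\nabla_\nu r_V=-4\sum_i\omega_i\la a_i,V\ra\,\E_\xi[(\eta_i)_-]\,a_i .\]
By \eqref{eq.family}, $|\sum_i\omega_it_ia_i|^2\le\gamma\sum_i\omega_it_i^2$ for any scalars $t_i$. The Gaussian Poincar\'e inequality therefore gives
\begin{equation}\label{eq.r}
\int r_V^2\,\dd\g\le8\gamma\sum_i\omega_i\la a_i,V\ra^2\le8\gamma^2|V|^2 .
\end{equation}
Put $\nabla^*V=-\operatorname{div}V+\la\nabla F^\circ,V\ra$. Equation \eqref{eq.weak} becomes
\begin{equation}\label{eq.moments}
\begin{split}
\frac{\dd}{\dd t}(\bar\varphi,\psi)&=-(j,\nabla\psi),\\
\frac{\dd}{\dd t}(j,V)&=(\bar\varphi,\nabla^*V)+\big(\varphi^\perp,\operatorname{div}V-\nu^\top\nabla V\nu+r_V\big)-\gamma(j,V).
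\end{split}
\end{equation}

\emph{Step 3: the corrector.} Assume that $\Pi(\varphi_0)=0$. Let $\mathcal A=\nabla^*\nabla$ on $L^2(\pi^\circ)$, and set
\[V=\nabla(1+\mathcal A)^{-1}\bar\varphi,\qquad c_P=(1+C_P(\pi^\circ))^{-1}.\]
Then
\begin{equation}\label{eq.elliptic}
(\bar\varphi,\nabla^*V)\ge c_P\|\bar\varphi\|^2,\qquad\|V\|\le\tfrac12\|\bar\varphi\|,\qquad\|\nabla V\|\le\|\bar\varphi\| ,
\end{equation}
where matrices carry the Frobenius norm. The first two bounds follow from the spectral theorem. For a smooth convex potential, the third follows from Bochner's inequality $\|\nabla^2\psi\|\le\|\mathcal A\psi\|$. The mollifications of $F^\circ$ are convex and converge to it uniformly. The corresponding resolvent solutions thus converge in $H^1(\pi^\circ)$, and the third bound passes to the limit by lower semicontinuity.

Let $\mathcal H(t)=(j_t,V_t)$, so that $|\mathcal H|\le\|\varphi\|^2/4$. Put $\chi_t=(1+\mathcal A)^{-1}\nabla^*j_t$. This function lies in $H^1(\pi^\circ)$ and satisfies $\|\nabla\chi_t\|\le\|j_t\|$. We have
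\[\mathcal H(t')-\mathcal H(t)=(j_{t'}-j_t,V_t)+(\bar\varphi_{t'}-\bar\varphi_t,\chi_{t'}).\]
By \eqref{eq.moments} and the $L^2$ continuity of $\varphi_t$, the function $\mathcal H$ is continuously differentiable. The last term contributes $-(j,\nabla\chi)\ge-\|\varphi^\perp\|^2$ to its derivative. Also $\|\operatorname{div}V-\nu^\top\nabla V\nu\|\le\sqrt2\|\nabla V\|$. Using \eqref{eq.r}, \eqref{eq.elliptic} and $\gamma\ge1$, we obtain
\[\mathcal H'\ge c_P\|\bar\varphi\|^2-4\gamma\|\bar\varphi\|\|\varphi^\perp\|-\|\varphi^\perp\|^2\ge\frac{c_P}2\|\bar\varphi\|^2-\frac{9\gamma^2}{c_P}\|\varphi^\perp\|^2 .\]
The quantity $\mathcal E=\|\varphi\|^2-c_P\mathcal H/(9\gamma)$ lies between $\frac{35}{36}\|\varphi\|^2$ and $\frac{37}{36}\|\varphi\|^2$. By \eqref{eq.dissipation},
\[\mathcal E'\le-\gamma\|\varphi^\perp\|^2-\frac{c_P^2}{18\gamma}\|\bar\varphi\|^2\le-\frac{c_P^2}{19\gamma}\,\mathcal E .\]
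Lemma~\ref{lem.reg} gives $c_P\ge c$, and Gr\"onwall's inequality completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop.couple}}]
The two processes have the same free motion and the same refreshments. On $\K$, the taming in \eqref{eq.kick} is inactive by Lemma~\ref{lem.curv}. The jump kernels there differ by total mass at most $\sum_iw_i\E_\xi(\eta_i-\bar\eta)_+$. Off $\K$, they differ by at most the sum of their masses, whose average over $\nu\sim\g$ is at most $W\bar\eta+\Lambda^2$.

Couple the common parts of the two kernels. The probability of separating before time $T$ is at most the expected time integral of the unmatched mass along the auxiliary process. By invariance, the law of that process is at most $R\,\Pi$ at every time. Under $\Pi$ each $\eta_i$ is standard normal, and $\E(\eta_i-\bar\eta)_+\le e^{-\bar\eta^2/2}$. The bound follows.
\end{proof}

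\end{document}
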